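# BETTER RECONSTRUCTION CAN FORCE WORSE GENERATION: A MINIMAX THEORY OF GAUGE-BLIND GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relabeling a tokenizer's codes or rotating its latent space changes no reconstruction, and a generator trained only on latents is not told which labeling or rotation it received. We determine the cost of this missing information in two models. In the first, an image consists of $L\ge2$ patches of dimension $k$ and has an $s$-smooth density in dimension $p=Lk\ge3$. For every tokenizer with a large enough number $V$ of equal-volume cells and reconstruction error of order $V^{-1/k}$, the minimax $W_1$ risk of relabeling-equivariant generators trained on $n$ images is, up to constants,
$$V^{-1/k}+n^{-(s+1)/(2s+p)}+\min\{\sqrt{V/n},\,n^{-1/p}\}.$$
When $p>k+2$, enlarging the vocabulary past $V\asymp n^{k/(k+2)}$ improves reconstruction but eventually makes the best such generator polynomially worse. The image class is fixed, and capacity and computation are unlimited. In the second model, the images have a power-law spectrum and one non-Gaussian coordinate. For whitened latents of width $d$ and rotation-equivariant generators, we determine the risk up to logarithmic factors. It is polynomially small at the best width and at least inverse polylogarithmic for $d\ge n$. In both models, a change of representation that preserves every reconstruction removes the reversal.

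## 1 INTRODUCTION

Two-stage image generators often become worse when their tokenizers become better. This has been observed for large codebooks (Yu et al., 2024; Ramanujan et al., 2025) and for wide continuous latents (Yao et al., 2025). Anonymous (2026) relates the effect to the *reconstruction gauge*: an invertible change of latent coordinates, undone in the decoder, is invisible to reconstruction. That work argues that the preferred representation depends on the downstream budget.

A basic question remains. *Can better reconstruction hurt the best possible generator, on one fixed class of images?* At first the answer appears to be no. A learner given fine codes can merge nearby ones and proceed as if it had been given coarse codes.

This argument requires knowing which codes are nearby, and that information is held by the decoder. A generator with a freshly initialized embedding table has to infer it from co-occurrences in its training set. As the vocabulary grows, each code occurs less often, and the inference eventually becomes impossible. The generator can still copy training images, because copying needs no geometry. We show that it cannot then improve on the rate of copying.

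The paper makes three contributions. (1) **An exact reversal law for discrete tokens.** For smooth densities and equal-volume patch quantizers of optimal-order distortion, we find the minimax risk up to constants, together with the optimal vocabulary size. For arbitrary, very fine patch quantizers, we show that accurate generation requires memorization, unless the data are a patchwork of their own parts. (2) **A reversal law for continuous latents.** In a power-law model with whitened latents, we find the risk at every width up to logarithmic factors. (3) **Separations at identical reconstruction.** Writing codes as bits in the first model, or stretching one coordinate in the second, removes the reversal.

## 2 RELATED WORK

**Theory of the reconstruction–generation gap.** Anonymous (2026) introduces the gauge viewpoint used here and proves a $\min\{d,d^2/n\}$ law for Gaussian latents. Its Theorem 3 gives a sufficient condition for reversal, but the two tokenizers need not encode the same class of images. Its Theorem 7 derives a resource-dependent optimum from an assumed form of the generative cost. Hu et al. (2026) obtain an interior optimal vocabulary for time-series tokenization within a particular estimator class. We fix the image class and optimize over all learners that lack access to the gauge.

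**Wasserstein estimation and unknown labels.** The rate $n^{-(s+1)/(2s+p)}$ for smooth densities is known (Liang, 2021; Niles-Weed & Berthet, 2022), as is the empirical rate $n^{-1/p}$ (Dudley, 1969). The cost of unknown labels has been studied for graphons (Gao et al., 2015) and permuted smooth tensors (Lee & Wang, 2021) under entrywise losses. Those lower bounds do not transfer to Wasserstein generation. Entrywise errors can cancel after decoding, and the empirical measure is consistent without locating a single code.

**Equivariant learners and planted structure.** Lower bounds from the symmetry of a training algorithm appear in Ng (2004) and Abbe & Boix-Adserà (2022). Our discrete hard instance is a planted model, and our calculation starts from the likelihood-ratio moment method used for such models (Mossel et al., 2015). Our continuous instance follows hidden-direction constructions (Diakonikolas et al., 2017), in the periodic form of continuous LWE (Bruna et al., 2021). Undetectability of the planted structure is not enough for our purpose, since copying reproduces structure without detecting it. The additional step is to show that the outputs carrying the structure are too few to approximate the image law.

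## 3 PROBLEM SETUP AND GAUGE-BLIND RISK

Let $\mathcal T=(E,D)$ be a deterministic tokenizer, and let a compact group $G$ act on its latent space. All tokenizers $(g\circ E,\,D\circ g^{-1})$, $g\in G$, have the same reconstruction map. A learner $\mathcal A$, possibly randomized, maps $n$ latents to a distribution on the latent space. For a class $\mathcal P$ of image laws, define the *gauge-blind risk*
$$\mathfrak R_n(\mathcal P;\mathcal T,G)=\inf_{\mathcal A}\sup_{P\in\mathcal P}\ \mathbb E\,W_1\Big(P,\ (D\circ g^{-1})_\#\,\mathcal A\big(gE(X^1),\dots,gE(X^n)\big)\Big).\tag{1}$$
Here the $X^i$ are i.i.d. from $P$, and $g$ is an independent Haar-random element of $G$. The learner may know $\mathcal P$, $E$ and $D$. Only $g$ is hidden.

Call $\mathcal A$ *equivariant* if $\mathcal A(gS)$ and $g_\#\mathcal A(S)$ have the same law for all $g$ and all samples $S$. The risk of such a learner does not depend on $g$. Conversely, any learner becomes equivariant if it applies a Haar-random gauge to its input and undoes it on its output. By this classical averaging argument, **Eq. 1 is exactly the minimax risk of equivariant learners for the fixed tokenizer $\mathcal T$.**

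For $G=S_V$, the equivariant learners include autoregressive and masked models whose token-indexed parameters are initialized i.i.d. and updated by a common rule, such as SGD or Adam. They exclude models whose embeddings are initialized from the codebook.

Constants $c,C>0$ may change between occurrences. They depend only on $(k,L,s)$ in the discrete model and only on $\beta$ in the continuous model.

## 4 BETTER RECONSTRUCTION CAN FORCE WORSE GENERATION

### 4.1 The Exact Law for Discrete Tokens

An image is $X=(X_1,\dots,X_L)$ with patches in $[0,1]^k$, where $L\ge2$ and $p=Lk\ge3$. For $s>0$, let $\mathcal P_s$ be the laws on $[0,1]^p$ whose densities have Hölder norm $\|f\|_{C^s}\le2$. A tokenizer consists of maps $E:[0,1]^k\to[V]$ and $D:[V]\to[0,1]^k$, applied to every patch. Its reconstruction error is
$$\delta=\sup_x\|x-D(E(x))\|_2.$$
It is *balanced* if each cell $E^{-1}(v)$ has volume $1/V$. The group $S_V$ applies the same relabeling at every position.

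**Theorem 1 (The price of the relabeling gauge).**

*(a) Every tokenizer satisfies*
$$\mathfrak R_n(\mathcal P_s;\mathcal T,S_V)\le C\Big(\delta+n^{-\frac{s+1}{2s+p}}+\min\big\{\sqrt{V/n},\,n^{-1/p}\big\}\Big).\tag{2}$$
*The learner achieving this bound uses neither $E$ nor $D$.*

*(b) There is $\delta_0=\delta_0(k,L,s)>0$ such that every balanced tokenizer with $\delta\le\delta_0$ satisfies*
$$\mathfrak R_n(\mathcal P_s;\mathcal T,S_V)\ge c\Big(V^{-1/k}+n^{-\frac{s+1}{2s+p}}+\min\big\{\sqrt{V/n},\,n^{-1/p}\big\}\Big).\tag{3}$$

*(c) There is one law $P_\star\in\mathcal P_s$, independent of $n$ and $\mathcal T$, such that $\mathfrak R_n(\{P_\star\};\mathcal T,S_V)\ge cn^{-1/p}$ for every tokenizer as in (b) with $V\ge n$.*

The three terms are the costs of reconstruction, of estimation, and of the gauge. By part (c), the last cost remains even when the learner knows the image law exactly. The bounds match when $\delta\asymp V^{-1/k}$, as for cubic grids. Appendices B and C contain the proof.

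**Corollary 2 (Reversal and the optimal vocabulary).** *Let $p>k+2$, and consider balanced tokenizers with $\delta\asymp V^{-1/k}$ and $\delta\le\delta_0$. The smallest risk over $V$ has order*
$$n^{-1/(k+2)}+n^{-(s+1)/(2s+p)},$$
*and this order is attained at $V^\star\asymp n^{k/(k+2)}$. For all $V\ge n^{1-2/p}$, the risk has the polynomially larger order $n^{-1/p}$. If $s\ge L-1-2/k$, only $V\asymp V^\star$ attains the optimal order.*

The corollary follows by comparing the three terms. In particular, for sufficiently smooth classes no one vocabulary size is rate-optimal across data budgets.

### 4.2 Near-Perfect Reconstruction Forces Memorization

At very high resolution, balance is unnecessary and we can describe what the generator must output.

Take independent images $X^1,\dots,X^L\sim P$ and independent patches $Y^1,\dots,Y^L$ from a law $\nu$ on $[0,1]^k$. A *patchwork* fills each of the $L$ positions with a prescribed one of the patches $X^a_\ell$ or $Y^a$. It is *proper* unless a single image $X^a$ supplies every position. Let $\Delta(P)$ be the infimum of $W_1(P,R)$ over all $\nu$ and all mixtures $R$ of proper patchwork laws built from $P$ and $\nu$.

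**Theorem 3 (Forced memorization).** *Let $P\in\mathcal P_s$. Take any tokenizer and any $S_V$-equivariant learner, and let $r$ be its risk at $P$. Let $\alpha$ be the probability that all tokens of a generated image occur in a single training image. Then*
$$\sqrt p\,\alpha\ \ge\ \Delta(P)-r-C(\delta+n^2\delta^k).\tag{4}$$
*Consequently, $r\ge c\,\Delta(P)^{1+1/p}n^{-1/p}$ whenever $\delta+n^2\delta^k\le c\,\Delta(P)$.*

The gap $\Delta(P)$ vanishes only if $P$ is itself a mixture of proper patchworks. For example, it is positive for every non-uniform $P$ whose marginals on $L-1$ patches are uniform. Appendix D proves these facts and the theorem.

## 5 REVERSAL FOR CONTINUOUS LATENTS

Fix $\beta>0$ and put $a_j=j^{-\beta-1/2}$. Let $\mathcal Q_\beta$ be the laws of
$$X=\sum_{j\ge1}a_j\xi_je_j\in\ell^2,$$
where the $\xi_j$ are independent and $\xi_j\sim\mathcal N(0,1)$ for $j\ge2$. The coordinate $\xi_1$ has density $1+\varphi$ with respect to $\mathcal N(0,1)$, where $\varphi$ is odd and $\|\varphi\|_{C^\beta(\mathbb R)}\le1/2$. Define $\mathcal T_d$ by
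$$E_d(X)=(\xi_1,\dots,\xi_d),\qquad D_d(z)=\sum_{j\le d}a_jz_je_j.$$
This is a width-$d$ linear autoencoder of least mean squared error. Its latent second-moment matrix is $I_d$, and its root mean squared reconstruction error has order $d^{-\beta}$.

**Theorem 4 (The price of the orthogonal gauge).** *Let $\Psi_n(d)=\min\{1,\,d^{-\beta}+\sqrt{d/n}\}$. For all $n\ge n_0(\beta)$ and $d\ge2$,*
$$(\log n)^{-C}\,\Psi_n(d)\ \le\ \mathfrak R_n(\mathcal Q_\beta;\mathcal T_d,O(d))\ \le\ (\log n)^{C}\,\Psi_n(d).\tag{5}$$

Up to logarithmic factors, the best width is therefore $n^{1/(2\beta+1)}$, with risk $n^{-\beta/(2\beta+1)}$. In the regime $d\ge n$, a small risk $\varepsilon$ requires $n\ge\exp(\varepsilon^{-c})$. Appendix E contains the proof.

## 6 REMOVING THE REVERSAL AT FIXED RECONSTRUCTION

A representation can avoid the gauge cost by having a smaller gauge group, or by making the relevant part of the gauge easy to identify.

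**Theorem 5 (Reconstruction-equivalent representations without reversal).**

*(a) In the discrete model, every tokenizer and every subgroup $G\le S_V$ satisfy*
$$c\Big(V^{-1/k}+n^{-\frac{s+1}{2s+p}}\Big)\le\mathfrak R_n(\mathcal P_s;\mathcal T,G)\le C\Big(\delta+n^{-\frac{s+1}{2s+p}}+\sqrt{\tfrac{\log|G|}{n}}\Big).\tag{6}$$

*(b) In the continuous model, let $d\ge2$, $A=\operatorname{diag}(\sqrt{d+1},1,\dots,1)$ and $\mathcal T_d'=(AE_d,\,D_dA^{-1})$. Then*
$$\mathfrak R_n(\mathcal Q_\beta;\mathcal T'_d,O(d))\le C\big(d^{-\beta}+n^{-1/2}\big).\tag{7}$$

To apply (a), write each of $V=2^B$ codes as $B$ bits, with a separate embedding table for each bit position. The relabelings are then bit flips, so $|G|=V$. The last term of Eq. 6 is dominated by the estimation term for all $V\le\exp(n^{(p-2)/(2s+p)})$. For a balanced tokenizer with $V\asymp n$ and $\delta\asymp V^{-1/k}$, and with $p>k+2$, the same reconstruction map thus has polynomially smaller risk as a bit string than as a single index.

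Part (b) shows that conditioning and statistical difficulty can rank two gauges in opposite orders. For $d\asymp n$, the perfectly conditioned tokenizer $\mathcal T_d$ has at least inverse polylogarithmic risk, while $\mathcal T_d'$ has polynomially small risk. The proofs are in Appendices C.3 and F.

## 7 CONCLUSION

In both models, the reconstruction–generation reversal survives optimization over all gauge-blind learners. A richer representation has a larger gauge, and the generator must either infer that gauge from data or accept the rate of memorization.

The results have limits. They concern the data budget and the $W_1$ loss, and the discrete constants depend on the image dimension. The lower bound in Theorem 1 assumes equal-volume cells, because unequal code frequencies can reveal information about the labels. The rotation in Theorem 4 acts on the whole latent vector. Except in Theorem 5(b), our learners are not claimed to be efficient. We report no experiments, and we do not claim that this mechanism dominates capacity and optimization effects in current systems.

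## REFERENCES

E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.

Anonymous. Reconstruction does not determine generative learnability: A theory of resource-matched visual tokenization. Submission to ICLR 2027, 2026.

J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 1969.

C. Gao, Y. Lu, and H. H. Zhou. Rate-optimal graphon estimation. *Annals of Statistics*, 2015.

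L. Hu, T. Liu, and Y. Fu. The price of a vocabulary: Finite-sample laws for time-series tokenization. arXiv:2612.05476, 2026.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 1959.

C. Lee and M. Wang. Statistical and computational efficiency for smooth tensor estimation with unknown permutations. Preprint, 2021.

T. Liang. How well generative adversarial networks learn distributions. *JMLR*, 2021.

B. Maurey. Construction de suites symétriques. *C. R. Acad. Sci. Paris*, 1979.

E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.

A. Y. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*, 2004.

J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*, 2022.

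V. Ramanujan, K. Tirumala, A. Aghajanyan, L. Zettlemoyer, and A. Farhadi. When worse is better: Navigating the compression generation trade-off in visual tokenization. *NeurIPS*, 2025.

G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd edition. Cambridge University Press, 1944.

J. Yao, B. Yang, and X. Wang. Reconstruction vs. generation: Taming optimization dilemma in latent diffusion models. *CVPR*, 2025.

L. Yu et al. Language model beats diffusion: Tokenizer is key to visual generation. *ICLR*, 2024.

Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 2015.

# APPENDIX

## A STANDARD TOOLS

We use the duality $W_1(P,Q)=\sup_{\operatorname{Lip}(u)\le1}\int u\,d(P-Q)$ and the following results.

**(T1) Yatracos selection** (Devroye & Lugosi, 2001). Given $N\ge2$ candidate laws and $n$ samples from $\mu$, one can select a candidate $\tilde\mu$ with
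$$\mathbb E\|\tilde\mu-\mu\|_1\le3\min_\nu\|\nu-\mu\|_1+C\sqrt{(\log N)/n}.$$

**(T2) Hölder entropy** (Kolmogorov & Tikhomirov, 1959). A bounded subset of $C^s([0,1]^p)$ has a sup-norm $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-p/s}$.

**(T3) Empirical measures** (Dudley, 1969). For $P$ on $[0,1]^p$ with $p\ge3$, the empirical measure satisfies $\mathbb EW_1(P_n,P)\le Cn^{-1/p}$.

**(T4) Permutation concentration** (Maurey, 1979). Suppose a function $f$ of a uniform permutation of $N$ points changes by at most $b$ under any transposition. Then $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-cx^2/(Nb^2)}$.

**(T5) Gaussian matrices** (Davidson & Szarek, 2001). For $m\le d$, all singular values of a standard Gaussian $d\times m$ matrix lie within $\sqrt m+x$ of $\sqrt d$, with probability at least $1-2e^{-x^2/2}$.

**(T6) The spherical characteristic function.** For $\theta$ uniform on $S^{d-1}$, the function $\Omega(t)=\mathbb Ee^{it\theta_1}$ satisfies
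$$0<\Omega(t)\le e^{-t^2/(2d)}\qquad\text{for }0\le t\le d/2-1.$$
Indeed, $\Omega(t)=\prod_m(1-t^2/j_m^2)$, where the positive zeros $j_m$ of $J_{d/2-1}$ exceed $d/2-1$ and satisfy $\sum_mj_m^{-2}=1/(2d)$ (Watson, 1944, Chapter XV).

## B MINIMAX LOWER BOUND FOR DISCRETE TOKENS

### B.1 Reconstruction and Estimation

The two bounds in this subsection hold for every tokenizer and every gauge group.

Under any $P\in\mathcal P_s$, the first patch has density at most 2. With probability at least $1/2$, it is therefore at distance at least $cV^{-1/k}$ from the codebook. Every generated patch lies in the codebook, so the risk is at least $cV^{-1/k}$.

For the known estimation term, split $[0,1]^p$ into cubes of side $h\asymp n^{-1/(2s+p)}$. On cube $j$, place a rescaled copy $B_j$ of a fixed smooth, compactly supported, mean-zero bump. For binary vectors $\omega$, the densities $1+ch^s\sum_j\omega_jB_j$ belong to $\mathcal P_s$. The $C$-Lipschitz function $h\sum_j(\omega_j-\omega_j')B_j$ shows that two of these laws are at distance at least $ch^{s+1+p}\|\omega-\omega'\|_1$. Neighboring laws have $n$-sample KL divergence at most $Cnh^{2s+p}$. Assouad's lemma gives risk at least $ch^{s+1}$, even for learners that see the images.

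### B.2 A Planted Interaction

Fix disjoint closed balls $K_1,\dots,K_L\subset(0,1)^k$. Choose nonzero smooth functions $\varphi_\ell$ and $\chi_\ell$ supported in $K_\ell$, with $\int\varphi_\ell=0$, $|\varphi_\ell|\le1/2$ and $0\le\chi_\ell\le1$. Let $P_\lambda$ have density
$$1+\lambda\prod_{\ell=1}^L\varphi_\ell(x_\ell).$$
It belongs to $\mathcal P_s$ for $|\lambda|\le\lambda_0$, where $\lambda_0\le1$ is a small constant.

Let $\mathcal T$ be balanced with $\delta\le\delta_0$. For small $\delta_0$, the sets
$$T_\ell=\{v:\operatorname{dist}(D(v),K_\ell)\le\delta\}$$
are disjoint. Balance gives $|V^{-1}\sum_vu(D(v))-\int u|\le\delta\operatorname{Lip}(u)$ for every $u$. We can therefore choose $c_\ell=O(\delta)$ so that $\psi_\ell=\varphi_\ell-c_\ell\chi_\ell$ sums to zero over the codebook. Define
$$\sigma_\ell(v)=V\int_{E^{-1}(v)}\varphi_\ell,\qquad\rho_\ell(v)=\psi_\ell(D(v)).$$
Both functions vanish outside $T_\ell$, sum to zero, and are bounded by 1.

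The test function $F(x)=\prod_\ell\psi_\ell(x_\ell)$ is $C$-Lipschitz. For small $\delta_0$,
$$\int F\,dP_\lambda=\kappa_0+\lambda\kappa_1,\qquad|\kappa_0|\le C\delta^L,\qquad\kappa_1=\prod_\ell\int\varphi_\ell\psi_\ell\ge c.\tag{8}$$

Write the Haar gauge as $g=g_0\pi^{-1}$, where $g_0$ is Haar on $S_V$ and $\pi$ is independent and uniform on $\prod_\ell\operatorname{Sym}(T_\ell)$. Condition on $g_0$ and on the learner's randomness, and absorb both into the learner. It then suffices to treat a deterministic learner under $g=\pi^{-1}$.

For $t\in[V]^L$, put
$$\sigma_\pi(t)=\prod_\ell\sigma_\ell(\pi t_\ell),\qquad\rho_\pi(t)=\prod_\ell\rho_\ell(\pi t_\ell)=F(D(\pi t)).$$
Given $\pi$, the observations $Z^1,\dots,Z^n$ are i.i.d. with mass function $V^{-L}(1+\lambda\sigma_\pi(t))$. Let $\mathbb E_0$ denote expectation for uniform observations, and define
$$\Lambda_\pi=\prod_{i=1}^n\big(1+\lambda\sigma_\pi(Z^i)\big),\qquad\Lambda=\mathbb E_\pi\Lambda_\pi,\qquad M_t=\mathbb E_\pi[\rho_\pi(t)\Lambda_\pi].$$
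Then $m_t=M_t/\Lambda$ is the posterior mean of $F$ at the image decoded from $t$.

### B.3 Few Outputs Carry the Interaction

The next lemma shows that only about $n$ of the $V^L$ possible outputs have $|m_t|$ comparable to $|\lambda|$.

**Lemma 6 (Sparsity of posterior correlations).** *Let $q=2(p+1)$. There is a constant $\varepsilon_0>0$ such that, if $|\lambda|\le1$, $n\lambda^2\le\varepsilon_0V$ and $n\le V^L$, then*
$$\sum_{t\in[V]^L}\mathbb E_0M_t^q\le Cn|\lambda|^q.$$

*Proof.* Fix $t\in\prod_\ell T_\ell$, since $M_t=0$ otherwise. Take independent copies $\pi^1,\dots,\pi^q$ of $\pi$. For $S\subseteq[q]$, define
$$R_{\ell,S}=\frac1V\sum_v\prod_{a\in S}\sigma_\ell(\pi^av).$$
This vanishes when $|S|=1$, so
$$\mathbb E_0\prod_a\Lambda_{\pi^a}=\Big(1+\sum_{|S|\ge2}\lambda^{|S|}\prod_\ell R_{\ell,S}\Big)^n.$$
The restrictions of the permutations to different $T_\ell$ are independent. Expanding the power gives
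$$\mathbb E_0M_t^q=\sum_{j=0}^n\binom nj\sum_{\substack{S_1,\dots,S_j\\|S_i|\ge2}}\lambda^{\sum_i|S_i|}\prod_{\ell=1}^LI_\ell,\qquad I_\ell=\mathbb E\Big[\prod_{a=1}^q\rho_\ell(\pi^at_\ell)\prod_{i=1}^jR_{\ell,S_i}\Big].\tag{9}$$

*Step 1: cancellation.* Fix $\ell$. Draw $u_1,\dots,u_q$ independently and uniformly from $T_\ell$. Let $U_a$ be the operator that replaces $\pi^a$ by $\tilde\pi^a=\pi^a\circ(t_\ell\ u_a)$. These operators commute.

The permutation $\tilde\pi^a$ is uniform and independent of $u_a$, and $\pi^at_\ell=\tilde\pi^au_a$. Since $\rho_\ell$ sums to zero on $T_\ell$, averaging over $u_a$ annihilates any expression in which $\rho_\ell(\pi^at_\ell)$ multiplies a function that depends on $(\pi^a,u_a)$ only through $\tilde\pi^a$. Hence
$$I_\ell=\mathbb E\Big[\prod_a\rho_\ell(\pi^at_\ell)\cdot\prod_a(\mathrm{Id}-U_a)\prod_iR_{\ell,S_i}\Big].$$

For each $a$, apply the product rule
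$$(\mathrm{Id}-U)(f_1\cdots f_j)=\sum_i(Uf_1)\cdots(Uf_{i-1})\,\big((\mathrm{Id}-U)f_i\big)\,f_{i+1}\cdots f_j.$$
The result is a sum over maps $\iota:[q]\to[j]$, where the difference $\mathrm{Id}-U_a$ acts on factor $\iota(a)$. A term vanishes unless $a\in S_{\iota(a)}$ for every $a$. In particular, $I_\ell=0$ unless the $S_i$ cover $[q]$.

When they do, let $b\in[1,q]$ be the least number of the sets $S_i$ needed to cover $[q]$. In every nonzero term, between $b$ and $q$ factors carry a difference.

*Step 2: size of the factors.* A transposition changes $R_{\ell,S}$ by at most $4/V$. Each factor carrying a difference is therefore at most $2^{q+1}/V$ in absolute value.

Each remaining factor has the same law as $R_{\ell,S_i}$. Conditionally on all but one of the permutations indexed by $S_i$, it has mean zero. By (T4), its $L^j$ norm is at most
$$x_j=\min\{1,C\sqrt{j/V}\}.$$
We may take $C\ge1$, so that $1/V\le x_j$. Hölder's inequality now gives
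$$|I_\ell|\le Cj^q\,V^{-b}\,x_j^{\,j-b}.$$
Since $L\ge2$ and $x_j\le1$,
$$\prod_\ell|I_\ell|\le Cj^{qL}\,V^{-bL}\,(Cj/V)^{j-b}.$$

*Step 3: summation.* The $b$ covering sets have total size at least $q$, so $\sum_i|S_i|\ge q+2(j-b)$. Suppose $C\varepsilon_0\le1$. Each choice of $(S_1,\dots,S_j)$ then contributes to Eq. 9 at most
$$C|\lambda|^q\,\frac{j^{qL}}{j!}\Big(\frac n{V^L}\Big)^b\Big(\frac{Cjn\lambda^2}V\Big)^{j-b}\le C|\lambda|^q\,\frac n{V^L}\,j^{qL}e^j(C\varepsilon_0)^{(j-q)_+}.$$
There are at most $2^{qj}$ choices. For small $\varepsilon_0$ the sum over $j$ converges, giving $\mathbb E_0M_t^q\le C|\lambda|^qn/V^L$. Summing over $t$ completes the proof. □

### B.4 Transport to Image Space

**Lemma 7 (Accurate generators are spread out).** *Let $P$ have density at most 2. Let the latent law $Q$, the decoder $D'$ and the set $A\subseteq[V]^L$ be random, with $|A|\le N$. If $w=\mathbb EW_1(P,D'_\#Q)$, then*
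$$\mathbb EQ(A)\le C(Nw^p)^{1/(p+1)}.$$

*Proof.* Test against $(h-\operatorname{dist}(\cdot,D'(A)))_+$. Its integral is at least $hQ(A)$ under $D'_\#Q$ and at most $CNh^{p+1}$ under $P$. Thus $\mathbb EQ(A)\le w/h+CNh^p$. Optimize over $h>0$. □

*Proof of Theorem 1(b) and (c).* By Appendix B.1, only the gauge term remains. If $n>V^L$, it is dominated by $V^{-1/k}$, so assume $n\le V^L$.

Decrease $\lambda_0$ so that $\lambda_0^2\le\varepsilon_0$, and set $|\lambda|=\lambda_0\min\{1,\sqrt{V/n}\}$. By Eq. 8, one choice of sign gives
$$\Big|\int F\,dP_\lambda\Big|\ge c|\lambda|.$$
When $V\ge n$, the choice $\lambda=\lambda_0$ works provided $\delta_0$ is small. We put $P_\star=P_{\lambda_0}$.

The sample has density $\Lambda$ with respect to the uniform law. The event $\Lambda<1/4$ therefore has probability at most $1/4$. By Lemma 6, for a large constant $K$, the event $\Lambda<\sum_tM_t^q/(Kn|\lambda|^q)$ also has probability at most $1/4$. So with probability at least $1/2$,
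$$\sum_t|m_t|^q\le Cn|\lambda|^q.$$

Condition on such a sample. Let $Q$ be the learner's output and $w$ its posterior expected loss. The set $A_u=\{t:|m_t|>u|\lambda|\}$ has at most $Cnu^{-q}$ elements. Lemma 7 and $q=2(p+1)$ give
$$Q(A_u)\le\min\big\{1,\ C(nw^p)^{1/(p+1)}u^{-2}\big\}.$$
Integrating over $u>0$,
$$\sum_tQ(t)|m_t|\le C|\lambda|(nw^p)^{1/(2p+2)}.$$

Finally, test against $F$ and take the posterior expectation:
$$Cw\ \ge\ \Big|\int F\,dP_\lambda-\sum_tQ(t)m_t\Big|\ \ge\ |\lambda|\Big(c-C(nw^p)^{1/(2p+2)}\Big).$$
Hence $w\ge c\min\{|\lambda|,n^{-1/p}\}$. Averaging over the sample proves both claims. □

## C MATCHING UPPER BOUND

A relabeled tokenizer has the same $V$ and $\delta$. It therefore suffices to construct one learner, independent of $E$ and $D$, that satisfies Eq. 2 for every tokenizer.

Let $\mu=E_\#P$, and let $\mu_n$ be the empirical token law. We have $W_1(P,D_\#\mu)\le\sqrt L\,\delta$. If $\sqrt{V/n}>n^{-1/p}$, output $\mu_n$. Its risk is at most $C(\delta+n^{-1/p})$ by (T3). Otherwise, fix a dyadic scale $h=2^{-J}\asymp n^{-1/(2s+p)}$ and proceed as follows.

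### C.1 A Pilot Estimate

Let $f$ be the density of $P$. Then
$$\mu(t)=\prod_\ell\operatorname{vol}(E^{-1}(t_\ell))\cdot\big(f(D(t))+O(\delta^{s\wedge1})\big).$$
Consider all vectors of the form
$$t\mapsto\prod_\ell w(t_\ell)\cdot\tilde f\big(y(t_1),\dots,y(t_L)\big).$$
Here $w$ ranges over a $1/n$-net of the probability simplex in $\ell^1$, $y$ ranges over maps from $[V]$ to a grid of mesh $1/n$ in $[0,1]^k$, and $\tilde f$ ranges over an $h^s$-net of the Hölder ball.

By (T2), this family has log-cardinality at most $C(V\log(2n)+h^{-p})$. One member is within $C(\delta^{s\wedge1}+h^s)$ of $\mu$ in $\ell^1$. Replace each member by a nearest probability vector, which at most doubles its distance to $\mu$. Since $\sqrt{h^{-p}/n}\asymp h^s$, (T1) gives an estimate $\tilde\mu$ with
$$\mathbb E\|\tilde\mu-\mu\|_1\le C\Big(\delta^{s\wedge1}+h^s+\sqrt{V\log(2n)/n}\Big).\tag{10}$$

### C.2 Matching Every Possible Geometry

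Let $\mathcal F$ consist of the functions $t\mapsto u(y(t_1),\dots,y(t_L))$, where $u$ is 1-Lipschitz and $y$ is any map from $[V]$ to the centers of the dyadic cubes of side $h$. Write $\|\nu\|_{\mathcal F}=\sup_{\phi\in\mathcal F}|\sum_t\phi(t)\nu(t)|$.

Let $y_j(v)$ be the center of the cube of side $2^{-j}$ containing $y(v)$. Then $u\circ y_0$ is constant, and $y_J=y$. The increment $u\circ y_j-u\circ y_{j-1}$ is a function of $y_j(t)$ bounded by $C2^{-j}$. After division by $C2^{-j}$, all such increments lie in the convex hull of at most $2^{jkV+2^{jp}}$ sign functions. Hoeffding's maximal inequality and $p\ge3$ give
$$\mathbb E\|\mu_n-\mu\|_{\mathcal F}\le C\sum_{j=1}^J2^{-j}\sqrt{\frac{jkV+2^{jp}}n}\le C\Big(\sqrt{V/n}+h^{s+1}\Big).\tag{11}$$

The learner outputs a probability vector
$$\widehat Q\in\arg\min_Q\ \Big\{\|Q-\mu_n\|_{\mathcal F}+h\|Q-\tilde\mu\|_1\Big\}.$$
Rounding the true decoder to scale $h$ gives one of the maps $y$. The triangle inequality and comparison with $Q=\mu$ then yield
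$$W_1(D_\#\widehat Q,D_\#\mu)\le\|\widehat Q-\mu\|_{\mathcal F}+Ch\|\widehat Q-\mu\|_1\le C\big(\|\mu_n-\mu\|_{\mathcal F}+h\|\tilde\mu-\mu\|_1\big).$$

Insert Eqs. 10 and 11. Since $h\sqrt{\log(2n)}\le C$ and $h\delta^{s\wedge1}\le C(\delta+h^{s+1})$, the risk is at most $C(\delta+h^{s+1}+\sqrt{V/n})$. This proves Theorem 1(a). □

### C.3 Smaller Gauge Groups

*Proof of Theorem 5(a).* The lower bound is Appendix B.1.

For the upper bound, the learner uses $E$, $D$ and $G$. As pilot candidates, take $(g\circ E)_\#\tilde P$ with $g\in G$ and $\tilde P$ in an $h^s$-net of $\mathcal P_s$. In $\mathcal F$, allow only the maps $y$ obtained by rounding $D\circ g^{-1}$. Equation 10 then holds with right-hand side $C(h^s+\sqrt{\log|G|/n})$. In Eq. 11, the quantity $jkV$ is replaced by $\log_2|G|$. The rest of Appendix C.2 is unchanged. □

## D FORCED MEMORIZATION

*Proof of Theorem 3.* By equivariance we may take $g$ to be Haar-random. Each cell has volume at most $C\delta^k$, so $V\ge c\delta^{-k}$. Any two training patches have joint density at most 4. The $nL$ training tokens are therefore all distinct, except with probability at most $Cn^2\delta^k$. We may assume this bound is below $1/2$, since otherwise Eq. 4 is vacuous for large $C$.

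Condition on distinctness. The observed labels form a uniformly random array of distinct labels, independent of the images. Draw a token sequence from the learner's output. Its *pattern* records which entries equal which training labels, and which unseen entries equal one another. The pattern depends only on the labels and on independent randomness, so it is independent of the images.

A training label decodes to within $\delta$ of its patch. Distinct unseen labels decode to a uniform sample, without replacement, from the unused codes. That sample is within $Cn/V$ in total variation of independent draws from $\nu=V^{-1}\sum_v\delta_{D(v)}$.

The mean generated law is therefore within $C(\delta+n^2\delta^k)$ in $W_1$ of a mixture of patchwork laws. The improper patchworks have total weight at most $\alpha+Cn^2\delta^k$. Reassigning that weight to proper patchworks costs at most $\sqrt p$ per unit mass. By convexity, the mean generated law is within $r$ of $P$. This proves Eq. 4.

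At most $nL^L$ token sequences draw all their tokens from a single training image, so Lemma 7 gives $\alpha\le C(nr^p)^{1/(p+1)}$. If the error term in Eq. 4 is at most $\Delta(P)/3$, then either $r\ge\Delta(P)/3$ or $\alpha\ge\Delta(P)/(3\sqrt p)$. Both cases imply the stated bound on $r$. □

**Positivity of $\Delta$.** There are finitely many patterns, and their laws depend continuously on $\nu$. By compactness, the infimum defining $\Delta(P)$ is attained.

Suppose the $(L-1)$-patch marginals of $P$ are uniform and $P$ is a mixture of proper patchworks. Comparing one-patch marginals shows that $\nu$ is either unused or uniform. Patterns that repeat a patch are singular, so they have zero weight. Every other proper pattern takes at most $L-1$ patches from each image and has the uniform law. Hence $P$ is uniform.

## E WHITENED CONTINUOUS LATENTS

Let $\theta=ge_1$, and let $\gamma_d$ be the standard Gaussian law. The observed latents have density $1+\varphi(\theta\cdot z)$ with respect to $\gamma_d$. An output $z$ is decoded to the image with coordinates $a_j\,(ge_j)\cdot z$ for $j\le d$.

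### E.1 Upper Bound

For $d\ge n$, outputting $\gamma_d$ has risk at most $C$. For $d<n$, put $\varepsilon=n^{-\beta/(2\beta+1)}$.

Cover the admissible functions $\varphi$ to accuracy $\varepsilon$ on $[-\sqrt{2\log n},\sqrt{2\log n}]$. Cover the sphere to accuracy $n^{-1/(\beta\wedge1)}$. This gives a $C\varepsilon$-net of the latent laws in $L^1$, with log-cardinality at most $C(d+\varepsilon^{-1/\beta})\log n$. By (T1),
$$\mathbb E\|\tilde\mu-\mu\|_1\le C\sqrt{\log n}\,\big(\varepsilon+\sqrt{d/n}\big).$$

Both laws are bounded by $\frac32\gamma_d$. Under $\gamma_d$, the norm of the decoded image has sub-Gaussian tails, uniformly in $d$. Truncating that norm at $C\sqrt{\log n}$ bounds the decoded $W_1$ distance by $C\sqrt{\log n}\,\|\tilde\mu-\mu\|_1+1/n$. Add the reconstruction error $Cd^{-\beta}$, and use $\varepsilon\le\max\{d^{-\beta},\sqrt{d/n}\}$.

### E.2 Lower Bound

Generated images vanish beyond coordinate $d$, so the risk is at least $\mathbb E\|\sum_{j>d}a_j\xi_je_j\|\ge cd^{-\beta}$. This settles $d<n^{1/(2\beta+1)}$. Assume from now on that $d\ge n^{1/(2\beta+1)}$. All estimates below hold for large $n$, uniformly over such $d$.

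Set
$$\omega=\sqrt{128\log n},\qquad\lambda=c\,\omega^{-\beta}\min\{1,\sqrt{d/n}\},\qquad J=\lfloor d^{2/3}\rfloor,\qquad R=d^{3/5}.$$
Choose $c$ so that $\varphi(x)=\lambda\sin(\omega x)$ is admissible and $n\lambda^2\le d/100$.

Fix a learner. Let $w$ be the larger of its risks at this $\varphi$ and at $\varphi=0$. Let $Z$ be the $d\times n$ sample matrix, with columns $Z^i$, and let $z$ be a draw from the learner's output. Write $\mathbb P_1$ and $\mathbb P_0$ for the two joint laws of $(g,Z,z)$. Under $\mathbb P_0$, the gauge $g$ is independent of $(Z,z)$. Moreover,
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\Lambda_\theta=\prod_{i=1}^n\big(1+\lambda\sin(\omega\,\theta\cdot Z^i)\big).$$
Define $M(z)=\mathbb E_\theta[\sin(\omega\,\theta\cdot z)\Lambda_\theta]$, with $\theta$ uniform on the sphere.

*Step 1: two exceptional events.* Let $\mathcal E$ be the event that
$$\tfrac12\sqrt d\,\|u\|\le\|Zu\|\le2\sqrt d\,\|u\|$$
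for every $2J$-sparse $u\in\mathbb R^n$. By (T5) and a union bound, $\mathbb P_0(\mathcal E^c)\le e^{-d/40}$. Since $\mathbb E_0\Lambda_\theta^2\le e^{n\lambda^2}$, Cauchy–Schwarz gives $\mathbb P_1(\mathcal E^c)\le n^{-2}$.

Under $\mathbb P_1$, conditionally on $(\theta,Z,z)$, the vector $ge_2$ is uniform on the unit sphere of $\theta^\perp$. If $\|z\|>R$, the first two decoded coordinates thus have norm at least $cd^{1/10}$ with conditional probability at least $1/2$. For a true image, that norm exceeds $cd^{1/10}-1$ with probability at most $n^{-2}$. A 1-Lipschitz cutoff of the norm gives
$$\mathbb P_1(\|z\|>R)\le2(w+n^{-2}).$$

*Step 2: high-order terms.* Expand $\Lambda_\theta$ in powers of $\lambda$, and let $\Lambda_\theta^{>J}$ collect the terms of degree greater than $J$. Then
$$\mathbb E_0\big[\Lambda_\theta^{>J}\Lambda_{\theta'}^{>J}\big]=\sum_{j>J}\binom nj\big(\lambda^2K(\theta\cdot\theta')\big)^j,\qquad K(x)=e^{-\omega^2}\sinh(\omega^2x).$$

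If $|\theta\cdot\theta'|\le1/2$, then $|K|\le n^{-64}$ and the sum has absolute value at most $e^{-d^{2/3}}$. In every case its absolute value is at most $e^{n\lambda^2}$. Independent uniform $\theta,\theta'$ satisfy $|\theta\cdot\theta'|>1/2$ with probability at most $2e^{-d/8}$. Since $|\langle\theta^{\otimes r},\theta'^{\otimes r}\rangle|\le1$, it follows that for every $r\ge0$,
$$\mathbb E_0\big\|\mathbb E_\theta[\theta^{\otimes r}\Lambda_\theta^{>J}]\big\|_F^2\le4e^{-d^{2/3}}.$$
Expanding the sine in its Taylor series gives
$$\mathbb E_0\sup_{\|z\|\le R}\big|\mathbb E_\theta[\sin(\omega\,\theta\cdot z)\Lambda_\theta^{>J}]\big|\le2e^{\omega R-d^{2/3}/2}\le n^{-2}.\tag{12}$$

*Step 3: low-order terms.* Terms of even degree contribute nothing to $M(z)$, by the symmetry $\theta\mapsto-\theta$. Write each sine as a difference of exponentials. The terms of degree at most $J$ then contribute at most
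$$\sum_\epsilon(\lambda/2)^{|\epsilon|}\,\big|\Omega(\omega\|z+Z\epsilon\|)\big|\tag{13}$$
in absolute value. The sum runs over $\epsilon\in\{0,\pm1\}^n$ whose support size $|\epsilon|$ is odd and at most $J$. On $\mathcal E\cap\{\|z\|\le R\}$, every argument of $\Omega$ is at most $3\omega d^{5/6}$, so (T6) applies.

Let $\epsilon^\star$ minimize $\|z+Z\epsilon\|$ over these vectors. If $\epsilon$ differs from $\epsilon^\star$ in $j$ places, then
$$2\|z+Z\epsilon\|\ge\|Z(\epsilon-\epsilon^\star)\|\ge\tfrac12\sqrt{dj}.$$
All terms of Eq. 13 with $\epsilon\ne\epsilon^\star$ therefore sum to at most $\sum_{j\ge1}(2n)^je^{-\omega^2j/32}\le n^{-2}$.

If $|\epsilon^\star|\ge3$, its term is at most $\lambda^3$. If $|\epsilon^\star|=1$, its term is at most $\lambda/2$. In that case it is also at most $\lambda n^{-1/2}$, unless $z$ belongs to
$$\mathcal B=\big\{z:\ \|z\pm Z^i\|\le\sqrt d/10\ \text{ for some } i \text{ and some sign}\big\}.$$

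*Step 4: the two alternatives.* We have $\lambda\to0$ and $n^{-2}=o(\lambda)$. Discard the events of Step 1, change measure to $\mathbb P_0$, and apply Steps 2 and 3. This gives
$$\mathbb E_1\sin(\omega\,\theta\cdot z)\le\tfrac\lambda2\,\mathbb P_0(z\in\mathcal B)+2w+o(\lambda).$$
The $\omega$-Lipschitz function $\sin(\omega x_1)$ has mean $\frac\lambda2(1-e^{-2\omega^2})$ under the true image law. Hence
$$(\omega+2)\,w\ge\tfrac\lambda2\big(1-\mathbb P_0(z\in\mathcal B)\big)-o(\lambda).$$
If $\mathbb P_0(z\in\mathcal B)\le1/2$, we conclude that $w\ge c\lambda/\omega$.

Suppose instead that $\mathbb P_0(z\in\mathcal B)>1/2$. Let $\Pi$ project onto the first $m=\lceil2\log_2n\rceil+1\le d$ coordinates. Let $\mathcal S$ be the set of $2n$ points $\pm\Pi g^{-1}Z^i$. Under $\mathbb P_0$, the rotation is independent of $(Z,z)$, and $\mathbb E\|\Pi g^{-1}v\|^2=m\|v\|^2/d$ for fixed $v$. Markov's inequality gives
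$$\mathbb P_0\big(\operatorname{dist}(\Pi g^{-1}z,\mathcal S)\le0.2\sqrt m\big)\ge3/8.$$

By a volume bound, a standard Gaussian in $\mathbb R^m$ lies within $0.3\sqrt m$ of any given set of $2n$ points with probability at most $2n(0.3\sqrt e)^m\le1/n$. For each realization of $(g,Z)$, use the cutoff of the distance to $\mathcal S$ that falls linearly from 1 at $0.2\sqrt m$ to 0 at $0.3\sqrt m$. Evaluated at $(x_j/a_j)_{j\le m}$, it is a $10/(a_m\sqrt m)$-Lipschitz function of the image $x$. Therefore
$$w\ge c\,a_m\sqrt m\ge c(\log n)^{-\beta}.$$

In both cases $w\ge(\log n)^{-C}\min\{1,\sqrt{d/n}\}$. This proves Theorem 4. □

## F AN ANISOTROPIC GAUGE WITHOUT REVERSAL

*Proof of Theorem 5(b).* Put $a=\sqrt{d+1}$ and $\theta=ge_1$. The observed latents have second-moment matrix $\Sigma=I+d\,\theta\theta^\top$, and $\mathbb E\|Z^i\|^4\le Cd^2$. Their empirical second-moment matrix thus satisfies $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le Cd^2/n$.

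Let $\hat\theta$ be its top unit eigenvector. The eigengap of $\Sigma$ is $d$, so the Davis–Kahan bound (Yu et al., 2015) gives $\min_\pm\|\hat\theta\mp\theta\|\le2^{3/2}\|\widehat\Sigma-\Sigma\|_F/d$. With the better sign, $e=\hat\theta-\theta$ satisfies $\mathbb E\|e\|^2\le C/n$.

The learner outputs the law of
$$z=a\,y\,\hat\theta+(I-\hat\theta\hat\theta^\top)\zeta,\qquad y=\hat\theta\cdot Z^i/a,$$
where $i$ is uniform on $[n]$ and $\zeta\sim\gamma_d$ is independent. This law does not depend on the sign of $\hat\theta$.

Couple $z$ with $z^\circ=a\xi_1^i\theta+(I-\theta\theta^\top)\zeta$, where $\xi_1^i=\theta\cdot Z^i/a$. Then
$$z-z^\circ=(e\cdot Z^i)\,\theta+a\,y\,e+(\theta\theta^\top-\hat\theta\hat\theta^\top)\zeta.\tag{14}$$

The decoder $D'=D_dA^{-1}g^{-1}$ is 1-Lipschitz and satisfies $\|D'\theta\|=1/a$. Conditionally on $\theta$ and the sample, the other columns of $g$ form a uniformly random orthonormal basis of $\theta^\perp$. Hence
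$$\mathbb E\big[\|D'e\|^2\mid\theta,Z\big]\le\|e\|^2\Big(\frac1{a^2}+\frac{\sum_{j\ge2}a_j^2}{d-1}\Big)\le\frac{C\|e\|^2}{a^2}.$$
Also $\mathbb Ey^2\le\mathbb E\|Z^i\|^2/a^2\le C$. By Cauchy–Schwarz, each term of Eq. 14 has expected decoded norm at most $Cn^{-1/2}$.

The first coordinate of $D'z^\circ$ follows the empirical law of $\xi_1$. If $H$ is the distribution function of $\xi_1$, this empirical law has expected $W_1$ error at most $n^{-1/2}\int\sqrt{H(1-H)}\le Cn^{-1/2}$. Coordinates $2,\dots,d$ are independent of the first and have exactly the correct Gaussian law. The omitted coordinates cost at most $Cd^{-\beta}$. Adding these errors proves Eq. 7. □
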